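# How many demand rays does capacity planning need? Near-tight bounds for rays built from the forecast alone

Claude

*Autonomous unpublished manuscript*

Zhang, Roundy, Çakanyıldırım and Huh (2004) reduce capacity expansion under proportional production to a minimum cut by replacing the demand distribution with one supported on $N$ rays. We study how accurate the expected lost sales can be, uniformly over capacities, when the rays start at the origin and are chosen without knowledge of the utilization matrix. Fix $K=d+1\ge2$ product families, and let there be $M\ge2$ tool types. Consider demand densities that are smooth and rapidly decaying, apart from a bounded reweighting of the product mix. Up to logarithmic factors, the best error that can be guaranteed is

$$\min\Big\{M^{\frac12}N^{-\frac12-\frac3{2d}},\;\; M^{\frac12-\frac1K}N^{-\frac12-\frac{K+1}{dK}},\;\; N^{-\frac2d}\Big\}.$$

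The lower bound allows randomization and arbitrary distributions along the rays. It holds for a continuous density arbitrarily close to any given non-degenerate lognormal one. For the lognormal density itself, with the worst case taken over utilization matrices, we prove the same law when $M\ge N$ or when $N$ exceeds a fixed power of $M$. In between, a gap of at most $N^{1/16}$ remains, apart from logarithms.

## 1. Introduction

A semiconductor plant orders its tools long before demand is known, so a planner needs a finite description of a random demand vector. Zhang *et al.* (2004) use a description by rays. Each ray fixes a product mix and carries a whole distribution of volumes. The rays are sampled from the forecast, without reference to the tools, and the size of the resulting network is proportional to their number.

In their experiments, 64 to 128 rays gave stable plans for four product families and 43 tool types. Doubling either number made little difference. It is natural to ask how much a better choice of rays could gain, and how the answer depends on the size of the plant. Two features make this difficult.

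- A ray has infinitely many free parameters, so lower bounds for finite sets of scenarios do not apply directly.
- Integrating along a ray does not make the cost smooth. A kink remains wherever the bottleneck changes, and more tool types bring more kinks.

Let $R(N,M)$ denote the minimum displayed above. We prove three results.

- For the demand class of Assumption 1, stratified rays that match a mean within each stratum have error $O(R\log N)$. This holds simultaneously for all plants with $M$ tool types (Theorem 1).
- For some demand in that class, no procedure that sees only the forecast can improve on $R$ by more than a power of $\log N$. The bad plant can be fixed before the procedure draws its rays (Theorem 2).
- For every density that is bounded below on some open set, and with the worst case taken over plants, the lower bound holds when $M\ge N$ or $N\ge M^C$. A slightly weaker one holds in between (Theorem 3).

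Table 1 shows the three regimes. The first transition occurs at $M=N^{(d-1)/(2d)}$. For comparison, independent sampling has standard error of order $N^{-1/2}$ at a single capacity vector.

**Table 1.** The rate $R(N,M)$

| $K$ | Few tool types | First transition | From there to $M=N$ | $M\ge N$ |
|---|---|---|---|---|
| 3 | $M^{1/2}N^{-5/4}$ | $M=N^{1/4}$ | $M^{1/6}N^{-7/6}$ | $N^{-1}$ |
| 4 | $M^{1/2}N^{-1}$ | $M=N^{1/3}$ | $M^{1/4}N^{-11/12}$ | $N^{-2/3}$ |
| 8 | $M^{1/2}N^{-5/7}$ | $M=N^{3/7}$ | $M^{3/8}N^{-37/56}$ | $N^{-2/7}$ |

Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 give the upper and lower bounds, and Section 6 concludes. Longer proofs are in the appendices.

## 2. Literature review

Scenario models for tool planning include Swaminathan (2000) and Barahona *et al.* (2005). Zhang *et al.* (2004) justify rays by the fact that conditioning does not increase variance. Huh and Roundy (2005) and Huh *et al.* (2006) develop related continuous-time models. We know of no lower bound on the number of rays in this line of work.

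Henrion and Römisch (2022) treat scenario generation as best uniform approximation of the expected recourse function. We use the same kind of criterion. Griewank *et al.* (2018) show that integrating out one variable can remove a kink, under a monotonicity condition. That condition fails for the kinks between bottlenecks, which are unions of rays.

Our problem leads to quadrature for maxima of $M$ affine functions of $d$ variables. Its two extreme cases are known. The case $M=2$ is essentially the approximation of zonoids, with rate $N^{-1/2-3/(2d)}$. The lower bound is due to Bourgain *et al.* (1989), and the upper bound to Bourgain and Lindenstrauss (1988), Matoušek (1996) and Siegel (2023). For unrestricted convex functions, Katscher *et al.* (1996) obtain the rate $N^{-2/d}$. Chen and Travaglini (2007) study the analogous extremes for the discrepancy of polygons. To our knowledge, the dependence on $M$, the middle regime and the lower bounds for rays are new.

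Several of our tools are borrowed. The sampling scheme is that of Bourgain and Lindenstrauss (1988). Lemma 3 refines the entropy bound of Bronshtein (1976) for a weaker seminorm. Its square-root saving resembles that of Arya *et al.* (2012), and its proof uses the self-concordance of log-Laplace transforms (Bubeck and Eldan, 2019). The representation by hinge functions in Appendix C is known; see Mao *et al.* (2024). The angular decomposition in Appendix D is standard in harmonic analysis (Seeger *et al.*, 1991).

## 3. Notation and demand model

Lost sales decompose by period, so we consider one period. Each product is measured in units of its lost sales cost, which we take to be positive.

- $K\ge2$ is the number of product families, and $d=K-1$.
- $M\ge 2$ is the number of tool types.
- $\mathbf u\in\mathbb R_+^{M\times K}$ is the utilization matrix, with rows $\mathbf u_m$.
- $\boldsymbol\kappa\in(0,\infty)^M$ is the capacity vector.
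- $\Sigma=\{x\in\mathbb R_+^d:\sum_k x_k\le1\}$ indexes the product mixes $\phi(x)=(x_1,\dots,x_d,1-\sum_kx_k)$.

Under proportional production with base point zero, the demand $r\phi(x)$ causes lost sales

$$\ell=\max_m\Big(r-\frac{\kappa_m}{\mathbf u_m\cdot\phi(x)}\Big)^+,\tag{1}$$

where $1/0=\infty$. Let $\mu$ be the law of demand, with finite mean. An *$N$-ray model* is any probability law $\nu$ on $\mathbb R_+^K$ that has finite mean and is supported on at most $N$ rays from the origin. Its error is

$$\operatorname{err}(\nu,\mathbf u)=\sup_{\boldsymbol\kappa}\Big|\int\ell\,d(\mu-\nu)\Big|.$$

A purchase plan that is optimal for the ray models exceeds the true optimal cost by at most twice the sum of these errors over the periods.

Call a density $\rho$ on the open orthant *regular* if it is $C^2$ and

$$|\partial^\beta\rho(\mathbf y)|\le C(\min_ky_k)^3(1+|\mathbf y|)^{-K-8}\qquad(|\beta|\le2).$$

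Every non-degenerate multivariate lognormal density is regular, since Gaussian decay in $\log\mathbf y$ dominates all powers of the $y_k$.

**Assumption 1.** The density of $\mu$ at $r\phi(x)$ is $\omega(x)\rho(r\phi(x))$, where $\rho$ is regular and $\omega\ge0$ is bounded and measurable.

Throughout, $c$ and $C$ are positive constants that may depend on $K$ and the demand, but not on $M$ or $N$. The same is true of the threshold in "for large $N$". We define

$$R(N,M)=\min\Big\{M^{\frac12}N^{-\frac12-\frac3{2d}},\; M^{\frac12-\frac1K}N^{-\frac12-\frac{K+1}{dK}},\; N^{-\frac2d}\Big\}.$$

Every exponent of $N$ here lies in $[-2,0)$, so $R\ge N^{-2}$. If $M\ge N$ or $d=1$, then $R=N^{-2/d}$. If $M\le h^{-d}$, substitution gives

$$R(h^{-d},M)=(Mah^{d+2})^{1/2},\qquad a=\min\{h,(h/M)^{2/K}\}\in[h^2,h].\tag{2}$$

## 4. Upper bound

### 4.1. *Lost sales as a convex integrand*

Let $q(x,r)=\rho(r\phi(x))r^d$. For $\mathbf v\in\mathbb R_+^K$ and $x$ in the interior of $\Sigma$, put

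$$F_{\mathbf v}(x)=\int_0^\infty\Big(r-\frac1{\mathbf v\cdot\phi(x)}\Big)^+q(x,r)\,dr,\qquad F_*(x)=\int_0^\infty q(x,r)\,dr .$$

Extend $q$, $F_{\mathbf v}$ and $F_*$ by zero to all other $x\in\mathbb R^d$. For fixed $x$, one tool type attains the maximum in Equation (1) for all $r$. Hence

$$\int\ell\,d\mu=\int_\Sigma\max_mF_{\mathbf u_m/\kappa_m}(x)\,\omega(x)\,dx.\tag{3}$$

**Lemma 1.** *The functions $F_{\mathbf v}$ and $F_*$ are uniformly bounded in $C^2(\mathbb R^d)$. For $N\ge2$, some set of at most $N^C$ functions $F_{\mathbf v}$ approximates all the others uniformly within $N^{-2}$.*

The proof is in Appendix A. The function $\Omega(x)=(1+|x|^2)^{1/2}$ is convex, 1-Lipschitz, and uniformly convex on $\Sigma$. Thus $\max_mF_{\mathbf v_m}+C\Omega$ and $F_*+C\Omega$ are convex and uniformly Lipschitz.

### 4.2. *Counting convex functions*

Let $1/h\ge2$ be an integer, and divide $[0,1]^d$ into cells $Q$ of side $h$. Define the seminorm

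$$\operatorname{osc}_Qf=\inf_{l\text{ affine}}\ \sup_Q|f-l|.$$

Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$ that vanish at zero.

**Lemma 2.** *If $f\in\mathcal C$, then $\operatorname{osc}_Qf\le Ch$ and $\sum_Q\operatorname{osc}_Qf\le Ch^{2-d}$.*

**Proof.** The first bound follows from the Lipschitz property. Let $x_Q$ be the center of $Q$. The cell lies in the convex hull of the points $x_Q\pm dh\,e_k$. Subtracting a supporting plane at $x_Q$ therefore gives

$$\operatorname{osc}_Qf\le\sum_k\big[f(x_Q+dh\,e_k)+f(x_Q-dh\,e_k)-2f(x_Q)\big].$$

Along each of the $h^{1-d}$ rows of cells in direction $k$, the $k$th term telescopes to at most $2d^2h$. ■

The next lemma, proved in Appendix B, is the source of the middle regime. It rests on the fact that a function needs to be described only on the cells where it is far from affine.

**Lemma 3.** *Let $h^2\le\varepsilon\le h$. Then $\mathcal C$ can be divided into at most $\exp(Ch\varepsilon^{-K/2}\log(1/h))$ classes so that any $f,f'$ in the same class satisfy $\max_Q\operatorname{osc}_Q(f-f')\le C\varepsilon\log(1/h)$.*

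### 4.3. *The ray model*

Set $1/h=\lfloor(N/K)^{1/d}\rfloor$.

*Step 1.* In each cell $Q$, replace the measure $\omega(x)\,dx$ on $Q\cap\Sigma$ by a finitely supported measure $\tau_Q$ on $Q\cap\Sigma$, moving no mass farther than $N^{-2}$.

*Step 2.* Consider the non-negative measures on this finite support that have the same mass and first moments as $\tau_Q$. They form a polytope whose vertices have at most $K$ atoms. Draw a vertex $\hat\tau_Q$ with $\mathbb E\hat\tau_Q=\tau_Q$, independently for each cell.

*Step 3.* For each atom $x_i$ drawn, with weight $w_i$, put the measure $w_iq(x_i,r)\,dr$ on the ray through $\phi(x_i)$. Divide by the total mass $Z$ to obtain $\nu$.

There are at most $N$ rays, and the construction does not involve $M$. Each ray carries the conditional law of volume given the mix, as in Zhang *et al.* (2004).

**Theorem 1.** *Under Assumption 1, for large $N$ and all $M\ge2$,*

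$$\mathbb E\sup_{\mathbf u\in\mathbb R_+^{M\times K}}\operatorname{err}(\nu,\mathbf u)\le C\,R(N,M)\log N.$$

**Proof.** Let $X(f)=\sum_Q\int f\,d(\hat\tau_Q-\tau_Q)$. The summands are independent, have mean zero, and are bounded by $Ch^d\operatorname{osc}_Qf$. By Lemma 2,

$$|X(f)|\le Ch^2\qquad(f\in\mathcal C).\tag{4}$$

Let $\mathcal F$ consist of $\Omega$, $F_*+C\Omega$, and all functions $\max_{m\le M}F_{\mathbf v_m}+C\Omega$ formed from the finite set in Lemma 1. Scale and shift them so that $\mathcal F\subset\mathcal C$. Then $\log|\mathcal F|\le CM\log N$.

We have $Z=1+X(F_*)+O(N^{-2})$, so $Z\ge1/2$ for large $N$ by Equation (4). Equation (3) now gives

$$\sup_{\mathbf u}\operatorname{err}(\nu,\mathbf u)\le C\max_{f\in\mathcal F}|X(f)|+CN^{-2}.$$

If $d=1$ or $M\ge h^{-d}$, Equation (4) finishes the proof. Assume otherwise, and take $a$ from Equation (2).

Suppose that $f,f'\in\mathcal C$ and $\max_Q\operatorname{osc}_Q(f-f')\le\delta$. Lemma 2 gives $\sum_Q\operatorname{osc}_Q(f-f')^2\le C\delta h^{2-d}$. By Hoeffding's inequality, any $S$ such pairs satisfy

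$$\mathbb E\max|X(f-f')|\le C\big(\delta h^{d+2}\log(2S)\big)^{1/2}.\tag{5}$$

If $a=h$, apply this to the pairs $(f,0)$ with $\delta=Ch$, and we are done.

Otherwise $ha^{-K/2}=M$. Let $\varepsilon_j=2^ja$ for $0\le j\le J$, where $h/2<\varepsilon_J\le h$. Fix a representative of each class of Lemma 3 at each level $\varepsilon_j$, and let $f_j$ represent the class of $f$. With $f_{J+1}=0$,

$$f=(f-f_0)+\sum_{j=0}^J(f_j-f_{j+1}).$$

For the first difference, Equation (5) applies with $\delta\le Ca\log N$ and $S=|\mathcal F|$. For the $j$th term of the sum, it applies with $\delta\le C2^ja\log N$ and $\log(2S)\le CM2^{-jK/2}\log N$. Therefore

$$\mathbb E\max_{\mathcal F}|X|\le C(Mah^{d+2})^{1/2}\log N\sum_{j\ge0}2^{-j(K-2)/4}.$$

The series converges because $K\ge3$. Equation (2) and $h^{-d}\asymp N$ give the result. ■

## 5. Lower bounds

### 5.1. *From rays to atoms*

We first remove the freedom in the distributions along the rays. Let $\Gamma(r)=\int_0^rte^{-t}dt\le1$, and define a measure on $\Sigma$ by

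$$\pi_\mu(A)=\int\Gamma(r)\,1\{x\in A\}\,d\mu .$$

Define $\pi_\nu$ in the same way. For an $N$-ray model it has at most $N$ atoms and mass at most one.

A *list* $\mathcal L=(l_1,\dots,l_M)$ consists of affine functions with $|l_m|\le1$ on $\Sigma$. Shorter lists are padded by repetition. For a finite signed measure $\sigma$ on $\Sigma$, let

$$\operatorname{disc}(\sigma,\mathcal L)=\max_{\emptyset\ne S\subseteq\{1,\dots,M\}}\Big|\int\max_{m\in S}l_m\,d\sigma\Big|.$$

For $0\le\lambda\le1/4$, define the matrix $\mathbf u(\mathcal L,\lambda)$ by $\mathbf u_m\cdot\phi(x)=1+\lambda l_m(x)$. Its entries lie in $[3/4,5/4]$.

**Lemma 4.** *Let $\lambda$ be uniform on $[0,1/4]$. For every $N$-ray model $\nu$ with $N\ge2$, and every list $\mathcal L$,*

$$\operatorname{disc}(\pi_\mu-\pi_\nu,\mathcal L)\le C\log^4N\,\big[\mathbb E_\lambda\operatorname{err}(\nu,\mathbf u(\mathcal L,\lambda))+N^{-3}\big].$$

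**Proof.** Fix $S$ and let $g=\max_{m\in S}l_m$. Give capacity $s$ to the tool types in $S$ and $2s$ to the others, which then never bind. Sales equal $\min\{r,s/(1+\lambda g(x))\}$.

Letting $s\to0$ shows that the means of $r$ under $\mu$ and $\nu$ differ by at most the error. Expected sales therefore differ by at most twice the error. Averaging over a standard exponential $s$ gives $|W(\lambda)|\le2\operatorname{err}(\nu,\mathbf u(\mathcal L,\lambda))$, where

$$W(\lambda)=\int\!\!\int_0^re^{-t(1+\lambda g(x))}\,dt\,d(\mu-\nu),\qquad W'(0)=-\int g\,d(\pi_\mu-\pi_\nu).$$

The function $W$ is analytic in the unit disc, and $|W|\le4$ for complex $|\lambda|\le1/2$. Its Taylor polynomial $p$ of degree $k$ is thus within $4\cdot2^{-k}$ of it on $[0,1/4]$.

On this interval, Markov's inequality for polynomials states that $\|p'\|_\infty\le8k^2\|p\|_\infty$. It follows that $|p|\ge\|p\|_\infty/2$ on a subinterval of length $c/k^2$. Hence $|p'(0)|\le Ck^4\,\mathbb E_\lambda|p(\lambda)|$. Take $k=\lceil3\log_2N\rceil$. ■

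### 5.2. *Testing many boxes at once*

Fix any orthonormal coordinates. An *array* is a family of boxes with common half-widths $b_1,\dots,b_d$, whose centers are distinct points of a translate of the lattice $\prod_k4b_k\mathbb Z$. All boxes lie in a fixed bounded region. If the centers take $n_k$ distinct values in coordinate $k$, the *amplitude* of the array is

$$\alpha=\min_k b_k/n_k .$$

A *test function* for a box $B$ is a smooth real function $\Theta$ supported in the concentric box of half the size. Let $\tilde\Theta$ be this function after $B$ is rescaled to $[-1,1]^d$. Let $\|\Theta\|_B$ be the norm of $\tilde\Theta$ in the Sobolev space $H^{(d+3)/2}(\mathbb R^d)$. By Plancherel's theorem, for $0<\eta\le1$,

$$\|\Theta\|_B\le C\eta^{-(d+3)/2}\max_{|\beta|\le d+2}\eta^{|\beta|}\|\partial^\beta\tilde\Theta\|_2.\tag{6}$$

**Lemma 5.** *Take an array of at most $M$ boxes $B_j$, and test functions with $\|\Theta_j\|_{B_j}\le A$. There is a random list $\mathcal L$ such that every finite signed measure $\sigma$ on $\Sigma$ satisfies*

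$$\alpha\sum_j\Big|\int\Theta_j\,d\sigma\Big|\le CA\;\mathbb E\operatorname{disc}(\sigma,\mathcal L).$$

The proof is in Appendix C. It assigns a bounded number of tool types to each box, and lets the capacities choose the sign in each box separately.

### 5.3. *A demand that attains the bound*

**Theorem 2.** *Let $\rho$ be a regular probability density and let $\delta>0$. There is a demand satisfying Assumption 1, with $\omega$ continuous and $|\omega-1|\le\delta$, that has the following property. For large $N$ and all $M\ge2$, there is a random $M\times K$ matrix $\mathbf U$ with entries in $[3/4,5/4]$ such that every $N$-ray model $\nu$ satisfies*

$$\mathbb E\operatorname{err}(\nu,\mathbf U)\ge c\,R(N,M)/\log^{10}N.$$

By averaging, any randomized procedure that does not see the utilization matrix has at least this expected error on some fixed matrix.

**Proof.** We may assume $M\le N$, since $R(N,M)=R(N,N)$ for larger $M$.

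*Step 1: the demand.* The function $\gamma(x)=\int\Gamma(r)q(x,r)\,dr$ is continuous, and it is bounded below by a positive constant on some dyadic cube $Q_0\subset\Sigma$. Fix a non-zero smooth bump $0\le\psi\le1$ supported inside the unit cube, and let $\psi_Q$ be its copy on a cube $Q$. With independent random signs $\xi_Q$, set

$$\omega_0=1+\frac{\delta_0}{\gamma}\sum_{i\ge1}i^{-2}\sum_{Q}\xi_Q\psi_Q\quad\text{on }Q_0,$$

and $\omega_0=1$ elsewhere. The inner sum is over the dyadic cubes $Q\subset Q_0$ of side $2^{-i}$. Let $\omega=\omega_0/Z_0$, where $Z_0$ normalizes the density. For small $\delta_0$, the function $\omega$ is positive and continuous, $|\omega-1|\le\delta$, and $Z_0\le2$. Moreover,

$$Z_0(\pi_\mu-\pi_\nu)=\omega_0\gamma\,dx-\hat\pi,$$

where $\hat\pi\ge0$ has at most $N$ atoms and mass at most 2.

*Step 2: the array.* Choose $h=2^{-i}$ with $h^{-d}\asymp N\log^2N$. Let $b=C_1h$ for a large constant $C_1$, and set

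$$a=\min\{b,(b/M)^{2/K}\},\qquad n_1=\dots=n_{d-1}=\big\lfloor(Ma/b)^{1/(d-1)}\big\rfloor,\qquad n_d=\lfloor b/a\rfloor .$$

Let $w=c_1/n_1$ for a small constant $c_1$. Take an $n_1\times\dots\times n_d$ array of boxes with half-widths $(w,\dots,w,b)$, centered at consecutive lattice points. If $d=1$, the first $d-1$ coordinates are simply absent.

The definition of $a$ gives $1\le Ma/b\le a^{-(d-1)/2}$. Hence there are between $cM$ and $M$ boxes, the amplitude is at least $ca$, and each box has volume $V\asymp b^2/(Ma)$.

Since $M\le N=o(b^{-d})$, we have $a/b^2\to\infty$. For large $N$ it follows that $w\ge b$ and that the array has diameter $O(c_1)$. Rotate the array uniformly at random, and center it at a uniform point of a small fixed ball, so that it always lies inside $Q_0$.

On every box use $\tilde\Theta(z)=\theta_0(z_1,\dots,z_{d-1})\theta_1(z_d)$. Here $\theta_0$ is a fixed bump and $\theta_1$ is the $d$th derivative of a fixed bump. Let $P$ be the test function of a uniformly chosen box of the random array.

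*Step 3: two estimates.* We have $P\ge c$ on a sub-box of fixed relative size. For large $C_1$, this sub-box contains at least $cV/h^d$ dyadic cubes of side $h$. Summing over the cubes of that side gives

$$\sum_Q\langle P,\psi_Q\rangle^2\ge cVh^d.\tag{7}$$

Next, in the coordinates of the box,

$$|\hat P(\zeta)|\le CV\,|\hat\theta_0(w\zeta_1,\dots,w\zeta_{d-1})|\,\min\{1,b|\zeta|\}^d.$$

The average of $|\hat P|^2$ over the sphere $|\zeta|=s$ is therefore at most

$$CV^2(ws)^{1-d}\min\{1,bs\}^{2d}\le CV^2(b/w)^{d-1}\le CVh^d.$$

Given the rotation, the center of $P$ has a bounded density. Plancherel's theorem yields

$$\mathbb E_P\langle P,g\rangle^2\le CVh^d\|g\|_2^2\qquad(g\in L^2).\tag{8}$$

*Step 4: all ray models at once.* Fix $\hat\pi$ and the signs at all levels other than $i$. Put $\beta=\delta_0i^{-2}$, and regard

$$Y=\mathbb E_P\Big|\int P\,(\omega_0\gamma\,dx-d\hat\pi)\Big|$$

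as a convex function of the signs at level $i$. Adding a constant to a symmetric random variable cannot reduce its mean absolute value. So Khintchine's inequality and Equation (7) give $\mathbb EY\ge c\beta(Vh^d)^{1/2}$. By Equation (8), the Euclidean Lipschitz constant of $Y$ is at most $C\beta(Vh^d)^{1/2}h^{d/2}$.

A convex $L$-Lipschitz function of independent signs deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/L^2}$ (Talagrand, 1988). Thus

$$Y\ge c\beta(Vh^d)^{1/2}\tag{9}$$

except with probability $C\exp(-cN\log^2N)$.

Round the positions and weights of the atoms of $\hat\pi$ to accuracy $N^{-C}$. This leaves $\exp(O(N\log N))$ possibilities. For large $C$ it changes $Y$ negligibly, because $P$ is bounded and $O(1/h)$-Lipschitz. Take a union bound over these possibilities and over $M\le N$, and apply the Borel–Cantelli lemma. Almost surely, Equation (9) holds with a smaller $c$ for all large $N$, all $2\le M\le N$ and all $\hat\pi$. Fix signs with this property.

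*Step 5: conclusion.* Apply Lemma 5 to each placement of the array. We obtain a random list, whose law does not depend on $\nu$, such that

$$\mathbb E\operatorname{disc}(\pi_\mu-\pi_\nu,\mathcal L)\ge c\,aM\beta(Vh^d)^{1/2}\ge c\beta(Mab^{d+2})^{1/2}=c\beta R(b^{-d},M).$$

Here $\beta\asymp\log^{-2}N$ and $R(b^{-d},M)\ge cR(N,M)/\log^4N$. Lemma 4 completes the proof, with $\mathbf U=\mathbf u(\mathcal L,\lambda)$. ■

### 5.4. *Unperturbed demands*

**Theorem 3.** *Suppose that $\mu$ has a density that is bounded below by a positive constant on some open set. For large $N$, all $M\ge2$ and every $N$-ray model $\nu$, the following hold.*

(i) *With $\bar M=\min\{M,N\}$,*

$$\sup_{\mathbf u}\operatorname{err}(\nu,\mathbf u)\ge c\,\bar M^{\frac12-\frac1{2d}}N^{-\frac12-\frac3{2d}}/\log^4N.$$

(ii) *If $N\ge M^C$, then $\sup_{\mathbf u}\operatorname{err}(\nu,\mathbf u)\ge c\,R(N,M)/\log^5N$.*

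**Proof.** The measure $\pi_\mu$ has density at least $c$ on some cube $Q_0$. Let $\sigma=\pi_\mu-\pi_\nu$ and $D=\sup_{\mathcal L}\operatorname{disc}(\sigma,\mathcal L)$. By Lemma 4 it suffices to bound $D$ from below.

For (i), let $k=\lfloor\bar M^{1/d}\rfloor$. Place in $Q_0$ a $k\times\dots\times k$ array of cubes with half-width $\asymp1/k$. Its amplitude is $\asymp\bar M^{-2/d}$. At least half of the cubes contain at most $CN/\bar M$ atoms of $\pi_\nu$.

Divide the concentric half-size cube of each such cube into cells of relative side $\eta\asymp(\bar M/N)^{1/d}$, so that at least half of the cells have no atom in their interior. Let $\Theta_j$ be the sum of the bumps $\psi_Q$ over these empty cells. Then $\sum_j\int\Theta_j\,d\sigma\ge c$, and Equation (6) gives $\|\Theta_j\|_{B_j}\le C\eta^{-(d+3)/2}$. By Lemma 5,

$$D\ge c\,\bar M^{-2/d}(\bar M/N)^{(d+3)/(2d)}.$$

This proves (i). Part (ii) is proved in Appendix D. ■

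Apart from logarithms, bound (i) equals $R$ when $M\ge N$. Its ratio to $R$ is worst at the first transition, where it is smaller by the factor $N^{(d-1)/(4d^2)}\le N^{1/16}$.

## 6. Conclusions

For the demands of Assumption 1, the worst-case accuracy of rays built from the forecast alone is $R(N,M)$, up to logarithms. Matching means within strata attains it and requires no change to the minimum-cut algorithm. With at least three product families, the error grows first as $M^{1/2}$, then as $M^{1/2-1/K}$, and stops growing when there are as many tool types as rays.

The results have three limits. The constants depend on $K$ and the demand, so the theorems make no numerical prediction for 128 rays. The lower bounds concern the error in the objective, rather than the cost of the plan selected, and they do not cover rays tailored to a known utilization matrix. Finally, we have not determined whether the exact lognormal density obeys the full law in the range between the two tight cases of Theorem 3.

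## Appendices

### Appendix A: Proof of Lemma 1

Let $t=\min_k\phi_k(x)$. Regularity gives $|\partial_x^\beta q|\le Ct^3(1+r)^{-4}$ for $|\beta|\le2$. Hence $n(x,s)=\int_s^\infty(r-s)q(x,r)\,dr$ satisfies

$$s^j|\partial_s^j\partial_x^\beta n|\le Ct^3\qquad(j+|\beta|\le2).$$

For $\mathbf v\ne0$ we have $F_{\mathbf v}(x)=n(x,s(x))$, where $s(x)=1/(\mathbf v\cdot\phi(x))$. Since $\mathbf v\cdot\phi\ge t\max_kv_k$, we have $|\partial^\beta s|\le Cst^{-|\beta|}$. By the chain rule, derivatives of $F_{\mathbf v}$ of order $j\le2$ are bounded by $Ct^{3-j}$. They vanish at the boundary of $\Sigma$, so the extension by zero is $C^2$. The same holds for $F_*$, and $F_{\mathbf 0}=0$.

Truncating the entries of $\mathbf v$ at a level $T$ changes $s$ by at most $1/(Tt)$, and thus changes $F_{\mathbf v}$ by at most $C/T$. Also, $y\mapsto(r-1/y)^+$ is $r^2$-Lipschitz, so $\|F_{\mathbf v}-F_{\mathbf v'}\|_\infty\le C|\mathbf v-\mathbf v'|$. A grid of spacing $cN^{-2}$ in $[0,CN^2]^K$ gives the required set. ■

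### Appendix B: Proof of Lemma 3

*Smoothing.* For $f\in\mathcal C$, let $f^*(p)=\max_{y\in[0,1]^d}(p\cdot y-f(y))$, and define

$$F(x)=\varepsilon\log\int_{|p|\le1}\exp\Big(\frac{p\cdot x-f^*(p)}{\varepsilon}\Big)\,dp .$$

For $x\in[0,1]^d$, the function $p\cdot x-f^*(p)$ is $C$-Lipschitz in $p$ and has maximum $f(x)$ on the unit ball. The integral thus lies between $c\varepsilon^de^{f(x)/\varepsilon}$ and $Ce^{f(x)/\varepsilon}$. Hence

$$|F-f|\le C\varepsilon\log(1/h)\quad\text{on }[0,1]^d.\tag{B1}$$

For any $x$, the normalized integrand is a log-concave density in $p$. Its mean is $\nabla F$, its covariance is $\varepsilon\nabla^2F$, and its third central moment is $\varepsilon^2\nabla^3F$. In particular, $|\nabla F|\le1$.

A centered log-concave variable $X$ satisfies $\mathbb EX^4\le C(\mathbb EX^2)^2$ (Borell, 1974). With $H=\nabla^2F+I$, the Cauchy–Schwarz inequality therefore gives

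$$|\nabla^3F[v,z,z]|\le C(v^THv/\varepsilon)^{1/2}\,z^THz.$$

Along the segment $x+tv$, $0\le t\le1$, the function $g(t)=v^THv/\varepsilon$ satisfies $|g'|\le Cg^{3/2}$. So $g\le2g(0)$ if $g(0)$ is small. The logarithmic derivative of $z^THz$ is bounded by $Cg^{1/2}$. Thus, for a small constant $c_0\le1$,

$$\tfrac12H(x)\preceq H(y)\preceq2H(x)\quad\text{on }E_x=\{y:(y-x)^TH(x)(y-x)\le c_0\varepsilon\}.\tag{B2}$$

On the ellipsoid $E_x$, the function $F$ is within $\varepsilon$ of its tangent plane at $x$.

*Covering.* Call a closed cell $Q$ *rough* if $\operatorname{osc}_QF>\varepsilon$. If $x$ lies in a rough cell, then $E_x$ cannot contain that cell. Hence $\operatorname{tr}H(x)\ge c\varepsilon/h^2$.

Let $E_x'$ be $E_x$ shrunk by the factor $1/3$ about $x$. Choose a maximal set of points $x_1,\dots,x_n$ in rough cells such that the $E'_{x_i}$ are disjoint. If $E'_x$ meets $E'_{x_i}$, Equation (B2) gives $H(x_i)\preceq4H(x)$, and so $x\in E_{x_i}$. Thus the $E_{x_i}$ cover all rough cells.

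The union $U$ of the $E'_{x_i}$ lies in $[-1,2]^d$. Over this cube, $\int\operatorname{tr}H\le C$ by the divergence theorem. Also $\int\det H\le C$, because $x\mapsto x+\nabla F(x)$ is injective and has bounded image. The first bound and Equation (B2) give $|U|\le Ch^2/\varepsilon$. Equation (B2) also gives $\int_{E'_{x_i}}(\det H)^{1/2}\ge c\varepsilon^{d/2}$. Therefore

$$cn\varepsilon^{d/2}\le\int_U(\det H)^{1/2}\le C|U|^{1/2}\le Ch\varepsilon^{-1/2},$$

and $n\le Ch\varepsilon^{-K/2}$.

*Counting.* Let $G=h^2\mathbb Z^d\cap[0,1]^d$. For each $i$, record the set $G\cap E_{x_i}$ and the tangent plane of $F$ at $x_i$, with coefficients rounded to multiples of $h^2$. Ellipsoids have bounded VC dimension, so by the Sauer–Shelah lemma each entry has at most $h^{-C}$ possible values. Group the functions by their records. This gives the stated number of classes.

Let $f,f'$ have the same record, with smoothings $F,F'$. If $Q$ is rough for either, all points of $G\cap Q$ are recorded, and $|F-F'|\le C\varepsilon$ at these points. Since $h^2\le\varepsilon$, the Lipschitz property extends this bound to $Q$. If $Q$ is rough for neither, then $\operatorname{osc}_Q(F-F')\le2\varepsilon$. Equation (B1) completes the proof. ■

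### Appendix C: Proof of Lemma 5

*Hinges.* Let $\Theta$ be a rescaled test function of norm at most $A$. Fourier inversion in polar coordinates gives

$$\Theta(z)=\int_{S^{d-1}}g_\theta(\theta\cdot z)\,d\theta,\qquad g_\theta(t)=c_d\int_{\mathbb R}\hat\Theta(s\theta)|s|^{d-1}e^{ist}\,ds .$$

By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int(1+|t|)|g_\theta''(t)|\,dt\le C\|(1+t^2)g_\theta''\|_2\le C\big\||s|^{d+1}\hat\Theta(s\theta)\big\|_{H^2(ds)}.$$

Square the right side and integrate over $\theta$. In Cartesian coordinates the result is at most

$$C\sum_{|\beta|\le2}\|z^\beta\Theta\|^2_{H^{(d+3)/2}}\le CA^2,$$

because $\Theta$ is supported in a fixed cube. Both $g_\theta$ and $g_\theta'$ vanish at infinity, so $g_\theta(t)=\int g_\theta''(s)(t-s)^+ds$.

Thus, on all of $\mathbb R^d$, the function $\Theta$ is a signed mixture of hinges $l^+$ with total weight at most $CA$. Here each $l$ is affine with coefficients bounded by one.

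*Localization.* The cutoff $\chi(z)=(2-2\|z\|_\infty)^+-(1-2\|z\|_\infty)^+$ equals one on the support of $\Theta$ and zero outside $[-1,1]^d$. We have $\Theta=\chi\Theta$ and

$$\chi\, l^+=\int_0^{d+2}\big[(\chi+l^+-s)^+-(\chi-s)^+-(l^+-s)^+\big]\,ds .$$

Each integrand vanishes outside $[-1,1]^d$. It is built from boundedly many affine functions by sums, differences and maxima. So it equals $p-p'$, where $p$ and $p'$ are maxima of at most $M_0=M_0(d)$ affine functions with bounded coefficients. Hence $\Theta$ is also a signed mixture of such differences, with total weight at most $CA$.

*Few tool types.* If $M<2M_0$, choose one box uniformly. Choose a hinge $l^+$ from its mixture, with probability proportional to absolute weight. In the original coordinates $\alpha l$ is bounded on $\Sigma$, so the list $(0,\alpha l/C)$ proves the lemma.

*Many tool types.* Otherwise keep a uniformly random set of $\lfloor M/(2M_0)\rfloor$ boxes, or all boxes if there are fewer. Each box is kept with probability at least $c$. For each kept box, draw a pair $(p_j,p_j')$ from its mixture in the same way.

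Use the coordinates $z_k=x_k/b_k$. Let $z^j$ be the centers, and let $S_k$ be the set of their $k$th coordinates. The convex function

$$T(z)=\sum_k\sum_{s\in S_k}(|z_k-s|-2)^+$$

agrees on $z^j+[-2,2]^d$ with an affine function $T_j$. If $z\in z^j+[-1,1]^d$ and $i\ne j$, then $\|z-z^i\|_\infty\ge3$. Convexity of the summands gives

$$T_j(z)-T_i(z)=T(z)-T_i(z)\ge\|z-z^i\|_\infty-2\ge\tfrac13\|z-z^i\|_\infty.\tag{C1}$$

For a small constant $c_0$, consider

$$\Phi(z)=\max_j\{T_j(z)+c_0p_j(z-z^j)\},\qquad\Phi'(z)=\max_j\{T_j(z)+c_0p_j'(z-z^j)\},$$

with $j$ ranging over the kept boxes. By Equation (C1), both maxima are attained at $j$ on box $j$. Outside the boxes, corresponding terms agree. Therefore

$$\Phi-\Phi'=c_0\sum_j(p_j-p_j')(\,\cdot-z^j).$$

Interchanging $p_j$ and $p_j'$ reverses the sign of the $j$th term alone.

Take all affine pieces of the functions $T_j+c_0p_j(\cdot-z^j)$ and $T_j+c_0p_j'(\cdot-z^j)$. There are at most $M$. After multiplication by $\alpha$, their slopes in $x_k$ are at most $C\alpha n_k/b_k\le C$, and their values at the corresponding centers are bounded. Multiplying them by $\alpha/C$ therefore gives a list $\mathcal L$. For every choice of signs, $\alpha\Phi/C$ and $\alpha\Phi'/C$ are maxima over subsets of this list. Hence

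$$\alpha\sum_j\Big|\int(p_j-p_j')(z-z^j)\,d\sigma\Big|\le C\operatorname{disc}(\sigma,\mathcal L).$$

Taking expectations proves the lemma. ■

### Appendix D: Proof of Theorem 3(ii)

For $d=1$, part (i) suffices. Let $d\ge2$, and round $M$ down to a power of two. Keep $Q_0$, $\sigma$ and $D$ from Section 5.4.

Choose a dyadic $h\asymp N^{-1/d}$ so that $Q_0$ contains at least $2N$ grid cells of side $h$. Let $\Theta$ be the sum of the bumps $\psi_Q$ over those cells with no atom of $\pi_\nu$ in their interior. Then

$$\int\Theta\,d\sigma\ge c,\qquad|\partial^\beta\Theta|\le Ch^{-|\beta|}\quad(|\beta|\le d+2).$$

We bound this integral above in terms of $D$.

*Directions.* Take a smooth non-negative partition of unity $\{m_\theta\}$ on the unit sphere, subordinate to $O(M^{d-1})$ caps with centers $\theta$ and radius $O(1/M)$. Choose it so that derivatives of order $j$ are $O(M^j)$. Extend each $m_\theta$ homogeneously of degree zero.

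Let $\Theta_\theta$ be the real part of the inverse Fourier transform of $m_\theta\hat\Theta$, multiplied by a fixed smooth compactly supported cutoff that equals one on $Q_0$. Then $\Theta=\sum_\theta\Theta_\theta$.

For each $\theta$, use coordinates whose last axis is $\theta$, and put

$$\partial_*=(Mh\,\partial_1,\dots,Mh\,\partial_{d-1},h\,\partial_d),\qquad e_\theta=\sum_{|\beta|\le d+2}|\partial_*^\beta\Theta_\theta|^2,\qquad I_\theta=M^{1-d}+\int e_\theta .$$

On the support of $m_\theta$, each component of $\partial_*$ has symbol $O(h|\zeta|)$. Also $Mh\le1$, so derivatives of the cutoff cost only a constant. Plancherel's theorem gives

$$\sum_\theta I_\theta\le C.\tag{D1}$$

By the Mikhlin multiplier theorem (Stein, 1970, Chapter IV), a multiplier that is homogeneous of degree zero has norm on $L^8$ at most a constant times its $C^d$ norm on the sphere. Hence

$$\|e_\theta\|_4\le M^{C}.\tag{D2}$$

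*Boxes.* Fix $\theta$. For dyadic $t\in[h,1/M]$, a *box of thickness $t$* is a cell of the grid with spacings $(Mt,\dots,Mt,t)$. Write $3B$ for the concentric triple of $B$. Call $B$ *light* if

$$\int_{3B}e_\theta\le tI_\theta/M.$$

For $t=h$, Hölder's inequality and Equation (D2) bound the left side by $M^Ch^{3d/4}\le M^Ch^{3/2}$. The right side is at least $hM^{-d}$. So all boxes of thickness $h$ are light once $N$ exceeds a fixed power of $M$. The maximal light boxes then tile $\mathbb R^d$. We keep those whose triples meet the support of the cutoff.

There are at most $CM/t$ kept boxes of thickness $t$. For $t=1/M$ this follows from boundedness of the support. For smaller $t$, each has a parent that is not light. The triples of these parents overlap boundedly, so there are at most $CM/t$ parents.

Take a smooth partition of unity $\{\chi_b\}$ subordinate to the triples of the boxes $b$ of thickness $h$, with $|\partial_*^\beta\chi_b|\le C$. For a kept box $B$, let $\Theta_B=\Theta_\theta\sum_{b\subset B}\chi_b$. These functions sum to $\Theta_\theta$, and $\Theta_B$ is a test function for $6B$. Apply Equation (6) with $\eta=h/t$ and $|B|=M^{d-1}t^d$:

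$$\|\Theta_B\|_{6B}\le C\Big(\frac th\Big)^{\frac{d+3}2}\Big(\frac{tI_\theta}{M|B|}\Big)^{1/2}=Ch^{-\frac{d+3}2}\,t^2\,(I_\theta/M^d)^{1/2}.$$

*Summation.* The kept boxes of thickness $t$ lie in $O(1/t)$ layers perpendicular to $\theta$. Divide them into $O(1/t)$ batches, each containing at most $M$ boxes from one layer whose grid indices agree modulo 12. Within a batch, the boxes $6B$ form an array with $n_d=1$ and $n_k\le M$. Its amplitude is at least $t$. Lemma 5, summed over the batches, gives

$$\sum_{B\text{ of thickness }t}\Big|\int\Theta_B\,d\sigma\Big|\le CD\,h^{-\frac{d+3}2}(I_\theta/M^d)^{1/2}.$$

There are $O(\log N)$ thicknesses. By Equation (D1) and the Cauchy–Schwarz inequality, $\sum_\theta I_\theta^{1/2}\le CM^{(d-1)/2}$. Consequently

$$c\le\int\Theta\,d\sigma\le CD\,h^{-\frac{d+3}2}M^{-1/2}\log N.$$

Thus $D\ge cM^{1/2}N^{-1/2-3/(2d)}/\log N\ge cR(N,M)/\log N$. Lemma 4 completes the proof. ■
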